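# The Largest Component of a Markov-modulated Duplication-Deletion Random Graph: Fixed Size and Strong Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest component $L$ of the Markov-modulated duplication-deletion graph of Hamdi, Krishnamurthy and Yin, with uniform vertex deletion and connection probabilities bounded away from 0 and 1. For the graph of fixed size $N$ with constant connection probability $p$, we prove that after a burn-in of order $N\log N$ replacements,
$$L\sim \frac{\log N\,\log\log N}{\log(1/p)}$$
in probability. We also obtain the leading constant under any modulation of $p$ that is independent of the graph, and the limit law under stationary Markov modulation. For the growing graph with a fixed modulating chain, we find a phase transition. Above an explicit deletion threshold, $L=(\log N)^{1+\sigma+o(1)}$, where $\sigma\in(0,1)$ is the root of an explicit equation. Below the threshold, $L$ is at least a positive power of $N$. The threshold itself is not treated.

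## I. INTRODUCTION

Hamdi, Krishnamurthy and Yin [1] model a social network whose members leave at random and whose newcomers inherit contacts from a sponsor. The rates depend on a Markov chain $\theta_t$ on $\{1,\dots,M\}$ with transition matrix $I+\rho Q$. Here $\rho>0$, and $Q$ is an irreducible generator with stationary distribution $\pi$. The other parameters are a growth probability $r\in[0,1]$, deletion probabilities $q(i)\in[0,1]$, and connection probabilities $p(i)\in(0,1)$. The initial graph is any finite simple graph with at least two vertices.

**Algorithm 1.** A *duplication with parameter $p$* picks a uniform vertex $u$ and adds a child of $u$. The child is joined to $u$, and to each neighbor of $u$ independently with probability $p$. A *deletion* removes a uniform vertex and its edges. Round $t$ has three steps.

1. With probability $r$, perform a duplication with parameter $p(\theta_t)$.
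2. With probability $q(\theta_t)$, perform a *replacement*: a deletion followed by a duplication with parameter $p(\theta_t)$.
3. Sample $\theta_{t+1}$.

The text of [1] also mentions two conventions that shield some vertices from deletion, namely new vertices and neighbors of leaves. Neither is imposed here.

### Context: Why is the largest component important?

In [1], the degree distribution is tracked in order to learn about connectivity: whether there is a giant component, and how long a search takes. The formulas that convert degrees into such information come from models with nearly independent edges. Copied edges are strongly dependent, so the components have to be studied directly.

The degrees turn out to be a poor guide. The fixed size graph has no giant component, however large its limiting average degree. Its largest component is nevertheless of larger order than $\log N$, although all degrees are $O(\log N)$.

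### Main Results and Paper Organization

*Notation.* $G(t)$ is the graph after round $t$, and $N(t)$ is its number of vertices. $L(G)$ is the number of vertices in a largest component of $G$. Logarithms are natural, and "w.h.p." means with probability tending to one.

**Result 1: Fixed size graph.** Let $r=0$, and run the graph for a sufficiently large multiple of $N\log N$ replacements. Theorem II.1 shows that $L\sim\tau\log N$. The factor $\tau$ is of order $\log\log N$ and is an explicit function of the recent connection probabilities. These may be any prescribed sequence in a fixed compact subset of $(0,1)$.

**Result 2: Effect of the Markov chain.** For $r=0$, positive $q(i)$ and a stationary chain, Theorem III.1 gives the limit law of $L/(\log N\log\log N)$. It changes from random to deterministic at the scale $\rho\asymp 1/(N\log\log N)$.

**Result 3: Growing graph.** Fix all parameters, with $r>0$, and put
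$$\Psi(s)=\sum_{i=1}^M\pi_i\big[(r+q(i))\,p(i)^s-q(i)\big].\tag{1}$$
If $\Psi(1)<0$, Theorem IV.1 shows that $L=(\log N)^{1+\sigma+o(1)}$ in probability, where $\Psi(\sigma)=0$. If $\Psi(1)>0$, then w.h.p. $L$ is at least a positive power of $N$.

Sec. V evaluates the formulas in examples. The proofs are in the Appendix.

### Related Works

The closest result is due to Bienvenu, Duchamps and Foutel-Rodier [2]. Their Moran forest is the stationary fixed size graph with $p=0$, and its largest tree is asymptotic to $\log N/(1-\log(e-1))$. Theorem II.1 covers every $p\in(0,1)$ and shows that any positive amount of copying changes the order of magnitude.

Farid and Christensen [3] study the degrees of the unmodulated fixed size model by rate equations and simulation. Without deletion, Algorithm 1 is the copying model of Lambiotte, Krapivsky, Bhat and Redner [4], whose degrees and local limits are analyzed by Dey, Maitra, Manthripragada and Terlov [5]. Thörnblad [6] finds a transition in the degree distribution of a different duplication-deletion model, whose components are cliques. Díaz, Lichev and Lodewijks [7] study the giant component under vertex removal when edges are not copied.

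We use three ideas from elsewhere. Tracing an edge back through the ancestors of its endpoints appears in [8] and in [5, Sec. 2.4]. Bounding a high moment by conditioning on one witness at a time follows Janson, Oleszkiewicz and Ruciński [9]. The lower bound in Theorem II.1 uses the standard change-of-measure argument of large deviation theory.

## II. LARGEST COMPONENT OF THE FIXED SIZE RANDOM GRAPH

Fix $0<p_-\le p_+<1$. Start from any graph on $N$ vertices and perform at least $3N\log N/(1-p_+)$ replacements, with prescribed parameters in $[p_-,p_+]$. List these parameters as $p^{(1)},p^{(2)},\dots$, *starting from the most recent*. Define
$$\Lambda(x)=\frac1N\sum_{i\le xN}\log\frac1{p^{(i)}},\qquad \tau=\min\{x:\Lambda(x)\ge\log\log N\}.\tag{2}$$

**Theorem II.1.** *The resulting graph $G$ satisfies*
$$\frac{L(G)}{\tau\log N}\longrightarrow1$$
*in probability as $N\to\infty$, uniformly over initial graphs and parameter sequences as above. In particular, for constant $p\in(0,1)$,*
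$$\frac{L(G)}{\log N\,\log\log N}\longrightarrow\frac1{\log(1/p)}.$$

The proof is in Appendices B and C.

*Remark 1. Outline of proof.* Suppose that one vertex has $(\log N)^{1-o(1)}$ children in quick succession, and that half of them, the hubs, avoid deletion. This can be arranged with probability $N^{-o(1)}$. Descendants of the other half keep an edge to some hub for about $\tau N$ replacements. Over that period they reach size $z$ with probability about $e^{-z/\tau}$. With $N$ attempts, the best value is $z\approx\tau\log N$. The upper bound shows that every component has only $o(\log N)$ ancestors slightly more than $\tau N$ replacements ago.

### Example: Searchability of a Network

For constant $p$, the stationary expected number of edges $m$ solves
$$m=m\Big(1-\frac2N\Big)\Big(1+\frac{2p}{N-1}\Big)+1.$$
The expected average degree therefore tends to $1/(1-p)$, which can be arbitrarily large. However, two independent uniform vertices are connected with conditional probability at most $L(G)/N$. By Theorem II.1, any search along edges between two such vertices fails w.h.p.

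## III. EFFECT OF THE MARKOVIAN DYNAMICS ON THE FIXED SIZE GRAPH

Let $\lambda(i)=\log(1/p(i))$, and let $Q^*_{ij}=\pi_jQ_{ji}/\pi_i$ be the reversed generator.

**Theorem III.1.** *Let $r=0$ and $q(i)>0$ for all $i$, and let the chain be stationary. Suppose that $\rho=\rho_N$ and $t=t_N$ satisfy*
$$\rho N\log\log N\to\zeta\in[0,\infty],\qquad t/(N\log N)\to\infty.$$
*Then $L(G(t))/(\log N\log\log N)$ converges in distribution to the following limit.*

1. *If $\zeta=0$, the limit is $1/\lambda(\vartheta)$, where $\vartheta$ has law $\pi$.*
2. *If $0<\zeta<\infty$, the limit is $\int_0^Sq(\vartheta_x)\,dx$. Here $\vartheta$ is the stationary chain with generator $\zeta Q^*$, and $S$ solves $\int_0^Sq(\vartheta_x)\lambda(\vartheta_x)\,dx=1$.*
3. *If $\zeta=\infty$, the limit is $\sum_i\pi_iq(i)\big/\sum_i\pi_iq(i)\lambda(i)$.*

The proof is in Appendix D.

The analysis in [1] assumes $\rho\ll1/N$, so that the degrees adjust to the current state between jumps of the chain. The largest component has a longer memory. When $1/(N\log\log N)\ll\rho\ll1/N$, its leading order does not depend on the current state.

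## IV. LARGEST COMPONENT OF THE GROWING RANDOM GRAPH

For $r>0$, the function $\Psi$ in (1) is strictly decreasing, with $\Psi(0)=r$. If $\Psi(1)<0$, it has a unique zero $\sigma\in(0,1)$.

**Theorem IV.1.** *Fix $r>0$, $\rho$, $Q$, $p$, $q$ and the initial graph, and let $t\to\infty$.*

1. *If $\Psi(1)<0$, then*
$$\frac{\log L(G(t))}{\log\log N(t)}\longrightarrow1+\sigma\quad\text{in probability.}$$
2. *If $\Psi(1)>0$, there is $\beta>0$ such that w.h.p. the maximum degree, and hence $L(G(t))$, is at least $N(t)^\beta$.*

Without modulation, the threshold is $p=q/(r+q)$, and
$$\sigma=\frac{\log(1+r/q)}{\log(1/p)}.$$

**Proposition IV.2.** *In the settings of Theorem II.1 and Theorem IV.1(1), the maximum degree divided by the logarithm of the number of vertices is bounded in probability.*

Both results are proved in Appendix E.

*Remark 2. Meaning of the exponent.* Thin the genealogy by keeping each birth with probability $p^s$. The thinned population is critical exactly when $s=\sigma$. With $k$ hubs, a vertex can leave about $k^\sigma$ descendants that still touch a hub, so $k$ such vertices give a component of size about $k^{1+\sigma}$. The graph contains such configurations with $k=(\log N)^{1-o(1)}$. The same thinning gives the upper bound, through Lemma A.4.

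## V. NUMERICAL EXAMPLES

The following values are evaluations of the limit formulas, not simulations.

*Example 1.* Let $r=0$ and $M=1$. For $p=0.5$ and $p=0.9$, the limiting average degrees are 2 and 10. The constants in Theorem II.1 are approximately 1.44 and 9.49.

*Example 2.* Let $r=0$, $\pi=(1/2,1/2)$, $q(1)=q(2)>0$ and $p=(0.1,0.9)$. For $\zeta=0$, the limit in Theorem III.1 is approximately 0.43 or 9.49, with equal probabilities. For $\zeta=\infty$, it is approximately 0.83.

*Example 3.* Let $r=1$, $q\equiv1$, $\pi=(1/2,1/2)$ and $p=(0.04,0.64)$. Then $\Psi(s)=0.04^s+0.64^s-1$, so $\sigma=1/2$ and $L=(\log N)^{3/2+o(1)}$. The second state alone would give a component of polynomial size.

## VI. CONCLUSION

Under uniform deletion, we found the first-order size of the largest component of the fixed size graph. For the growing graph, we located the transition between polylogarithmic and polynomial components and found the exponent throughout the phase $\Psi(1)<0$. The case $\Psi(1)=0$ and the exact polynomial exponent are not determined here.

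## APPENDIX

### A. The Genealogy and Four Lemmas

Condition on the *schedule*: the sequence of duplications and deletions, with their parameters. From now on, time counts operations. Let $G_j$ be the graph after operation $j$, and let $n$ be the final time. Write $\mathcal B$ for the set of duplication times, $p_j$ for their parameters, and $\nu_j=1/|G_{j-1}|$. These quantities are now deterministic. The positive constants $c,C$ may change from line to line.

Adding initial edges can only add edges later, and our lower bounds do not use the initial edges. We may therefore take the initial graph to be complete. We generate it from one vertex at time 1 by duplications with parameter 1, and include these in the schedule.

When $v$ is born at time $j$, toss an independent Bernoulli($p_j$) coin $\xi(v,y)$ for each existing vertex $y$ other than its parent. Then $v$ is joined to $y$ exactly when its parent is adjacent to $y$ and $\xi(v,y)=1$. We write $p_v=p_j$. The *genealogy* consists of the choices of parents and deleted vertices. Given the genealogy, the coins are independent.

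Let $x$ be alive at a time at least $a$. Its *ancestor at time $a$* is $x$ itself if $x$ was born by time $a$, and otherwise is the time-$a$ ancestor of its parent. Descendants are defined accordingly, and only living ones are counted. Given a starting time $a$, let $[x]$ be the set of vertices born after $a$ on the ancestral line of $x$, including $x$ if applicable. Put
$$w(x)=\prod_{v\in[x]}p_v.$$
The *family* of $o\in G_a$ at a later time is the graph induced by its descendants, each marked with its weight $w$. The law of the families does not depend on the history before time $a$.

Suppose $x,y$ have different ancestors at time $a$. For each $v\in[x]$, take the coin $\xi(v,y')$, where $y'$ is the ancestor of $y$ at the birth of $v$. Do the same with $x$ and $y$ exchanged. Call $(x,y)$ *open* if all these coins equal 1. Given the genealogy, this has probability $w(x)w(y)$. By induction on time, $x$ and $y$ are adjacent exactly when $(x,y)$ is open and their ancestors at time $a$ are adjacent. In particular, the ancestors of a connected set form a connected set.

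For real $s$, define
$$\mu_s(a,b)=\prod_{j\in(a,b]\cap\mathcal B}(1+p_j^s\nu_j)\prod_{j\in(a,b]\setminus\mathcal B}(1-\nu_j),\qquad V_s(a,b)=\sum_{j\in(a,b]\cap\mathcal B}\nu_j\mu_s(j,b).$$
One-step conditioning shows that $\mu_s(a,b)$ is the expectation of $\sum_xw(x)^s$ over the time-$b$ descendants of one vertex of $G_a$. Also, $\mu_0(a,b)=|G_b|/|G_a|$.

For $s\ge0$, retain each birth $v$ independently with probability $p_v^s$. Given a set of $k$ vertices of $G_a$, let $R_s$ count its descendants $x$ at time $b$ for which all of $[x]$ is retained. Thus $R_0$ counts all its descendants.

**Lemma A.1 (population size).** *Write $\mu=\mu_s(a,b)$ and $V=V_s(a,b)$. For $u>0$ with $uV<1$, and for $y\ge0$,*
$$\mathbf E(1+u)^{R_s}\le\exp\Big(\frac{ku\mu}{1-uV}\Big),\tag{3}$$
$$\mathbf P\big(R_s\ge4k\mu+4(1+V)y\big)\le e^{-y}.\tag{4}$$

*Proof.* Let $R(j)$ be the retained count at time $j$. Define $u_b=u$ and, backwards in time,
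$$u_{j-1}=\begin{cases}u_j(1-\nu_j),&j\notin\mathcal B,\\ u_j\big(1+p_j^s\nu_j(1+u_j)\big),&j\in\mathcal B.\end{cases}$$
Bernoulli's inequality shows that $(1+u_j)^{R(j)}$ is a supermartingale. As $j$ decreases by one, $\mu_s(j,b)/u_j$ is unchanged at a deletion. At a duplication it falls by at most $\nu_j\mu_s(j,b)$. Hence $\mu/u_a\ge1/u-V$, which gives (3). For (4), apply Markov's inequality with $u=1/(2+2V)$ and use $\log(1+u)\ge u/2$. ∎

Call a property of marked graphs *increasing* if it holds for a graph whenever it holds for an induced subgraph.

**Lemma A.2 (negative correlation).** *Let $o_1,\dots,o_k\in G_a$ be distinct. Let $E_i$ be the event that the family of $o_i$ at time $n$ has a given increasing property. Then*
$$\mathbf P\Big(\bigcap_iE_i\Big)\le\prod_i\mathbf P(E_i),\qquad\mathbf P\Big(\bigcap_iE_i^c\Big)\le\prod_i\mathbf P(E_i^c).$$

*Proof.* Each family $\Gamma^i_j$ is a Markov chain, since each of its vertices is chosen with probability $\nu_j$. Put $f^i_j(\Gamma)=\mathbf P(E_i\mid\Gamma^i_j=\Gamma)$. This function is increasing, because the descendants of an induced subgraph form an induced subgraph and evolve by the same rule.

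Given the state at time $j-1$, set $\phi_i=f^i_j(\Gamma^i_{j-1})$ and $\Delta_i=f^i_{j-1}(\Gamma^i_{j-1})-\phi_i$. All $\Delta_i$ are nonnegative at a duplication and nonpositive at a deletion, and $\phi_i+\Delta_i\ge0$. At most one family changes, so
$$\mathbf E\Big[\prod_if^i_j(\Gamma^i_j)\,\Big|\,\text{past}\Big]=\prod_i\phi_i+\sum_i\Delta_i\prod_{i'\ne i}\phi_{i'}\le\prod_i(\phi_i+\Delta_i).$$
(If one family is the whole graph, the others are empty and the step is trivial.) Thus $\prod_if^i_j(\Gamma^i_j)$ is a supermartingale. The same argument applies to $1-f^i_j$. ∎

We will use the following consequence of a union bound. If events are independent, or are as in Lemma A.2, and their probabilities sum to at most $z$, then
$$\mathbf P(\text{at least }m\text{ of them occur})\le z^m/m!\le(ez/m)^m.\tag{5}$$

**Lemma A.3 (few old ancestors).** *Let $o\in G_a$ and $a\le b\le n$. Put*
$$V=V_1(a,n),\qquad U=\sum_{j\in(a,b]\cap\mathcal B}\nu_j\mu_1(j,n).$$
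*In the family of $o$ at time $n$:*

1. *The expected number of stars with $d\ge1$ leaves is at most $(d+1)\mu_0(a,n)V^d$.*
2. *For $m\ge2$, the probability that some component has at least $m$ ancestors at time $b$ is at most*
$$\mu_0(a,n)\big[16m^2U(1+V)\big]^{m-1}.$$

*Proof.* For a set $W$ of time-$n$ descendants of $o$, let $W_j$ be its set of ancestors at time $j$. Let $\omega(W)$ be the product of $p_j$ over those duplications $j\in(a,n]$ for which $|W_j|\ge2$ and $W_j$ contains the child but not the parent.

For a graph $H$ on $W$, let $H_j$ be its image on $W_j$, with loops removed. Suppose that $H_j$ has no isolated vertex whenever $|W_j|\ge2$. If $H\subset G_n$, then $H_j\subset G_j$ for every $j$. Each child counted in $\omega(W)$ then needs at least one successful coin. Therefore
$$\mathbf P(H\subset G_n\mid\text{genealogy})\le\omega(W).\tag{6}$$

We now sum the weights of the $l$-sets for which $|W_j|$ increases at prescribed duplication times $j_2<\dots<j_l$. Work forwards in time. While there are $i\ge2$ ancestors, a deletion multiplies the expected total weight by $1-i\nu_j\le(1-\nu_j)^i$. A duplication that leaves $i$ unchanged multiplies it by $1+ip_j\nu_j\le(1+p_j\nu_j)^i$. The passage from $i$ to $i+1$ ancestors multiplies it by $i\nu_j$. The expected total weight is thus at most
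$$\mu_0(a,j_2-1)\,\mu_1(j_2,n)\,(l-1)!\prod_{i=2}^l\nu_{j_i}\mu_1(j_i,n)\le\mu_0(a,n)\,(l-1)!\prod_{i=2}^l\nu_{j_i}\mu_1(j_i,n).\tag{7}$$
Summing over the times gives at most $\mu_0(a,n)V^{l-1}$. A set of size $l$ carries at most $l$ stars, so (6) proves part 1.

For part 2, contract the component according to its ancestors at time $b$. Choose a subtree with $m$ vertices, and represent each of its edges by an edge of $G_n$. These $m-1$ edges form a graph $H$ on a set $W$ of size $l\in[m,2m-2]$. For $j\ge b$ no edge of $H$ is contracted, and for $j\le b$ the graph $H_j$ is connected. So (6) applies.

Here $j_m\le b$, so the sum of (7) is at most $\mu_0(a,n)\binom{l-1}{m-1}U^{m-1}V^{l-m}$. The binomial coefficient is at most $4^{m-1}$. There are at most $(2m^2)^{m-1}$ choices of $H$ on $W$, and at most $2^{m-1}$ values of $l$. ∎

For a set $S$ of vertices of $G_a$, let $X(S)$ count the descendants of $S$ at time $n$ that are adjacent to a descendant of a *different* member of $S$.

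**Lemma A.4 (vertices joining different families).** *Let $0\le s\le1$ and $h\ge1$. Let $R=R_s$ be the retained count of $S$ at time $n$. For every integer $m\ge1$,*
$$\mathbf E\,X(S)^m\le\mathbf E\Big[\big(h^sR(1+R/h)\big)^m\Big].$$

*Proof.* Fix the genealogy. All sums below run over time-$n$ descendants of $S$. Let $X'$ count those $x$ for which $(x,y)$ is open for some such $y$ in another family. Then $X(S)\le X'$, and $X'$ is increasing in the coins.

For a set $F$ of births, let $\varphi_m(F)$ be the expectation of $(X')^m$ when all coins $\xi(v,\cdot)$ with $v\in F$ are set to 1. Put $w_F(x)=\prod_{v\in[x]\setminus F}p_v$. Expand one factor $X'$ as a sum over $x$. The term for $x$ is at most each of
$$\varphi_{m-1}(F\cup[x])\qquad\text{and}\qquad\sum_yw_F(x)\,w_{F\cup[x]}(y)\,\varphi_{m-1}(F\cup[x]\cup[y]).$$
The first bound drops the condition on $x$. The second sums over its possible partners.

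If $w_F(x)\ge1/h$, use the first bound and $1\le h^sw_F(x)^s$. Otherwise use the second, with $w_F(x)\le h^{s-1}w_F(x)^s$ and $w_{F\cup[x]}(y)\le w_{F\cup[x]}(y)^s$. This gives
$$\varphi_m(F)\le h^s\sum_xw_F(x)^s\Big[\varphi_{m-1}(F\cup[x])+\frac1h\sum_yw_{F\cup[x]}(y)^s\varphi_{m-1}(F\cup[x]\cup[y])\Big].$$

Let $\chi_m(F)$ be the expectation of $(h^sR+h^{s-1}R^2)^m$ when the births in $F$ are retained with certainty. Expanding one factor shows that $\chi$ satisfies the same recursion with equality. Since $\varphi_0=\chi_0=1$, induction gives $\varphi_m(\emptyset)\le\chi_m(\emptyset)$. Now average over the genealogy. ∎

### B. Proof of Theorem II.1: Upper Bound

Put $K=\log N$ and $c_0=1-p_+$, and fix $0<\varepsilon<1/4$. *Age $x$* means the time $\lfloor xN\rfloor$ replacements before the end. By (2), $\tau\asymp\log K$, and there is $\eta=\eta(\varepsilon,p_-,p_+)>0$ such that, for large $N$,
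$$\Lambda((1+\varepsilon)\tau)\ge(1+3\eta)\log K,\qquad\Lambda((1-\varepsilon)\tau)\le(1-3\eta)\log K.\tag{8}$$

A replacement with parameter $p$ contributes to $\mu_s$ the factor
$$\Big(1-\frac1N\Big)\Big(1+\frac{p^s}{N-1}\Big)=1-\frac{1-p^s}N.\tag{9}$$
Over $\ell$ replacements, therefore, $\mu_0=1$ and $V_0=\ell/(N-1)$.

Apply Lemma A.3 to the whole graph, so that $a=1$ and $\mu_0(1,n)=N$. The duplications generating the initial graph contribute at most $N\cdot N^{-3}$ to $U$ and $V$, by the assumed number of replacements. Thus, if $b$ is age $x$,
$$V\le C,\qquad U\le Ce^{-c_0x}+N^{-2}.\tag{10}$$
We follow the ancestors of a component through three decreasing ages:
$$x_0=2K/c_0,\qquad x_1=(3+2/\varepsilon)(\log K)/c_0,\qquad T=(1+\varepsilon)\tau.$$

*Step 1: Ancestors at age $x_1$.* Put $m_1=\lceil\varepsilon K/\log K\rceil+1$. By Lemma A.3 and (10), with probability $1-O(1/N)$, every component has one ancestor at age $x_0$ and fewer than $m_1$ at age $x_1$. By (4) with $y=2K$, w.h.p. each vertex at age $x_0$ has at most $K^3$ descendants at age $x_1$.

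From each of these descendant sets of size at most $K^3$, take all subsets of size at most $m_1$. Call the resulting collection $\mathcal I$. It is determined by the genealogy up to age $x_1$, and
$$|\mathcal I|\le N(K^3+1)^{m_1}\le N^{1+4\varepsilon}.$$
W.h.p. the ancestors at age $x_1$ of every component form a member of $\mathcal I$.

For $I\in\mathcal I$, let $I'$ be its set of descendants at age $T$. Put $K_1=K\log^2K$. By (4) with $y=3K$, w.h.p. every $I\in\mathcal I$ has at most $K_1$ descendants, both at age $T$ and at age 0.

*Step 2: Ancestors at age $T$.* Measure weights from age $T$. Call a vertex at age $T$ *heavy* if one of its final descendants has weight above $K^{-1-\eta}$. This is an increasing property. By (8) and (9), for a sufficiently small fixed $s>0$ its probability is at most
$$K^{s(1+\eta)}\exp\big(-(s-O(s^2))\Lambda(T)\big)\le K^{-s\eta}.$$
Put $m_2=\lceil K/\sqrt{\log K}\rceil$. By (5), a set $I'$ of size at most $K_1$ contains at least $m_2$ heavy vertices with probability at most $(eK_1K^{-s\eta}/m_2)^{m_2}$. This is smaller than every power of $1/N$.

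Call two vertices of $I'$ *linked* if they are not both heavy and some pair of their respective final descendants is open. Given the genealogy, different pairs of vertices of $I'$ use disjoint sets of coins. If $I$ has at most $K_1$ final descendants, the probabilities of being linked sum to at most $K_1^2K^{-1-\eta}$. By (5), the probability of at least $m_2$ linked pairs is again smaller than every power of $1/N$.

Hence w.h.p. every $I'$ has fewer than $m_2$ heavy vertices and fewer than $m_2$ linked pairs. Contract a final component according to its ancestors at age $T$, and take a rooted spanning tree. Each vertex that is neither heavy nor the root is linked to its parent in this tree. So the component has at most $2m_2$ ancestors at age $T$.

*Step 3: The final size.* Consider all subsets of size at most $2m_2$ of those sets $I'$ with $|I'|\le K_1$. They are determined at age $T$, and their number is at most
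$$N^{1+4\varepsilon}\big(eK_1/(2m_2)\big)^{2m_2}=N^{1+4\varepsilon+o(1)}.$$
Apply (3) with $s=0$ and $u=(1-\varepsilon)/V_0\sim(1-\varepsilon)/T$. One such subset has at least $z=(1+5\varepsilon)KT/(1-\varepsilon)$ final descendants with probability at most
$$(1+u)^{-z}e^{2m_2u/\varepsilon}=N^{-1-5\varepsilon+o(1)}.$$
Thus $L\le z$ w.h.p. Since $\varepsilon$ is arbitrary, the upper bound follows. ∎

### C. Proof of Theorem II.1: Lower Bound

*The hub construction.* This construction is also used in Appendix E. Suppose that throughout $(a,b]$ the graph has order $N'$ vertices. Suppose also that the numbers of operations and of duplications in $(a,b]$ are both of order $N'$. Let $2\le k=O(\log N')$ and $o\in G_a$.

Require that $o$ has exactly $2k$ children in $(a,b]$, and that no other operation there touches its family. There are at least $(cN'/k)^{2k}$ choices of birth times, each with probability at least $(c/N')^{2k}e^{-Ck}$. Call the first $k$ children *hubs* and the other $k$ *founders*.

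Require also that $o$ and the hubs survive until time $n$. Together, the two requirements have probability at least
$$\exp\Big(-Ck\log k-Ck\sum_{b<j\le n}\nu_j\Big).\tag{11}$$
Let $\mathbf P'$ be the conditional law. Under $\mathbf P'$, duplications after time $b$ are unchanged, and deletions are uniform outside the $k+1$ protected vertices.

Measure weights from time $b$, and let $x$ be a final descendant of a founder. Given the genealogy, $x$ is adjacent to the different hubs independently, each with probability at least $p_-w(x)$. Hence
$$\mathbf P'(x\text{ is adjacent to no hub}\mid\text{genealogy})\le e^{-kp_-w(x)}.\tag{12}$$
Let $Y$ count the final descendants of founders that are adjacent to a hub. Every hub is adjacent to $o$, so the family of $o$ has a component of size at least $Y$.

*The change of measure.* Now put $T=(1-\varepsilon)\tau$. Let $b$ be age $T$ and let $a$ be age $T+1$. Let $Z_j$ count the descendants of the founders at time $j$, and put
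$$\gamma(x)=\frac{1+\varepsilon}{x+2/\varepsilon}\le\varepsilon,\qquad\gamma_i=\gamma(i/N).$$
Define $\widetilde{\mathbf P}$ by modifying $\mathbf P'$ as follows. In the $i$th replacement after $b$, each descendant of a founder is chosen for deletion with probability $(1-\gamma_i)/N$, and for duplication with probability $(1+\gamma_i)/N$. The other eligible vertices share the remaining probability equally. The modification stops if $Z_j$ exceeds $K^2$. The coins keep their law, so (12) remains valid.

Let $z_j$ be $k$ times the product of the corresponding mean factors $1-(1-\gamma_i)/N$ and $1+(1+\gamma_i)/N$ up to time $j$. After $xN$ replacements, uniformly in $x\le T$,
$$z_j=(1+o(1))\,k\,(1+\varepsilon x/2)^{2+2\varepsilon}.$$
Choose $k$ so that $z_n\sim(1-2\varepsilon)KT$. Then $k\asymp K/T^{1+2\varepsilon}$, and (11) is $N^{-o(1)}$.

Under $\widetilde{\mathbf P}$, the stopped process $Z_j/z_j$ is a martingale. Each increment has variance $O(1/(Nk))$, so the total variance is $O(T/k)=o(1)$. By Doob's inequality, w.h.p. the modification never stops and $Z_n=(1+o(1))z_n$.

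The sum $\sum_xw(x)^{-s}$ over descendants of founders has the same mean factor at deletions. At duplications its factor is $1+(1+\gamma_i)p_j^{-s}/N$. Since $\int_0^T\gamma=O(\log T)$, (8) gives, for small fixed $s>0$,
$$\widetilde{\mathbf E}\Big[\sum_xw(x)^{-s};\ \text{no stopping}\Big]\le z_n\exp\big((s+O(s^2))\Lambda(T)+O(\log T)\big)\le z_nK^{s(1-2\eta)}.$$
By Markov's inequality, w.h.p. only $o(z_n)$ of these descendants have weight below $K^{-1+\eta}$. Since $k=K^{1-o(1)}$, (12) shows that each of the others misses all hubs with probability $o(1)$. Therefore
$$\widetilde{\mathbf P}\big(Y\ge(1-\varepsilon)z_n\big)\to1.\tag{13}$$

It remains to bound the relative entropy $\mathcal H$ of $\widetilde{\mathbf P}$ with respect to $\mathbf P'$. Put $g(x)=(1+x)\log(1+x)-x$. A modified operation contributes
$$\frac{Z_{j-1}}N\big(g(\pm\gamma_i)+O(K^2/N)\big),\qquad\text{where }g(\pm\gamma_i)\le\frac{\gamma_i^2}{2(1-\varepsilon)}.$$
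The expectation of $Z_j$ on the event of no stopping is at most $z_j$. The chain rule for relative entropy gives
$$\mathcal H\le\frac{1+o(1)}{1-\varepsilon}\int_0^T\gamma(x)^2k(1+\varepsilon x/2)^{2+2\varepsilon}dx\le\frac{(1+o(1))(1+\varepsilon)^2}{(1-\varepsilon)(1+2\varepsilon)}\cdot\frac{z_n}T\le\Big(1-\frac\varepsilon2\Big)K.$$
For any event $E$, the log-sum inequality gives $\widetilde{\mathbf P}(E)\log(1/\mathbf P'(E))\le\mathcal H+\log2$. Combining this with (11) and (13), the family of $o$ has a component of size at least $(1-\varepsilon)z_n$ with probability at least $N^{-1+\varepsilon/4}$.

This is an increasing property. By Lemma A.2, it fails for all $N$ vertices of $G_a$ with probability at most $\exp(-N^{\varepsilon/4})$. Letting $\varepsilon\downarrow0$ proves the lower bound. All constants in Appendices B and C depend only on $p_-$, $p_+$ and $\varepsilon$, which gives the stated uniformity. ∎

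### D. Proof of Theorem III.1

W.h.p. there are enough replacements to apply Theorem II.1 conditionally on the schedule. It therefore suffices to find the limit of $\tau/\log\log N$.

Put $D=N\log\log N$. Let $DA_N(x)$ be the number of replacements in the last $\lfloor xD\rfloor$ rounds, and let $DB_N(x)$ be the sum of $\lambda(\theta)$ over these replacements. By (2),
$$\tau/\log\log N=A_N\big(\inf\{x:B_N(x)\ge1\}\big).$$
Given the chain, both processes have independent bounded summands. On bounded intervals they differ from their conditional means by $O(D^{-1/2})$ in probability.

The reversed chain has transition matrix $I+\rho Q^*$. If $\zeta<\infty$, after speeding up by $D$ it converges weakly to the stationary chain with generator $\zeta Q^*$. Hence $(A_N,B_N)$ converges in law, locally uniformly, to
$$\Big(\int_0^xq(\vartheta_y)\,dy,\ \int_0^xq(\vartheta_y)\lambda(\vartheta_y)\,dy\Big)_{x\ge0}.$$
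If $\zeta=\infty$, the occupation fractions over $xD$ rounds have variance $O(1/(\rho D))$ for fixed $x>0$. The limit is then $(x\sum_i\pi_iq(i),\,x\sum_i\pi_iq(i)\lambda(i))$.

In both cases the limiting coordinates are continuous and increase strictly to infinity. The continuous mapping theorem finishes the proof. ∎

### E. Proofs of Theorem IV.1 and Proposition IV.2

Put $\psi=\Psi/r$ and $p_-=\min_ip(i)$. By the law of the iterated logarithm for finite Markov chains, the numbers of duplications and deletions made in state $i$ by round $t$ are almost surely
$$\pi_i(r+q(i))t+O(t^{2/3})\qquad\text{and}\qquad\pi_iq(i)t+O(t^{2/3}).$$
So $N(t)=rt+O(t^{2/3})$, the number of operations is asymptotic to a constant times $t$, and $j\nu_j$ has a deterministic positive limit. Taking logarithms in the definition of $\mu_s$ and summing by parts gives, for each fixed $s$,
$$\mu_s(a,b)\asymp(b/a)^{\psi(s)}\quad\text{uniformly in }1\le a\le b.\tag{14}$$
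Fix a schedule with these properties. Constants may depend on it, and dominated convergence removes the conditioning at the end. Put $K=\log n=\log N(t)+O(1)$.

When $\psi(1)=-c_1<0$, (14) gives
$$V_0(a,b)\le\frac{Cb}a,\quad V_1(a,b)\le C,\quad\mu_\sigma(a,b)\le C,\quad V_\sigma(a,b)\le C\log\frac ba,\quad U\le C\Big(\frac bn\Big)^{c_1}.\tag{15}$$

**Upper bound in part 1.**

*Step 1: A rough bound.* Put $A=3+3/c_1$. We claim that for all sufficiently large $m$, all $a\le n$ and all $o\in G_a$,
$$\mathbf P(\text{the family of }o\text{ at time }n\text{ has a component larger than }m^A)\le C(n/a)e^{-m}.\tag{16}$$
Take $b=\max(a,\lfloor nm^{-3/c_1}\rfloor)$. Then $U\le Cm^{-3}$, since $U=0$ if $b=a$. By Lemma A.3, every component has fewer than $m$ ancestors at time $b$, except with probability $C(n/a)(C/m)^{m-1}$.

The expected number of descendants of $o$ at time $b$ is at most $Cn/a$. By (4), each has more than $Cmn/b$ final descendants with probability at most $e^{-m}$. Since $Cm^2n/b\le m^A$, (16) follows.

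*Step 2: Uniform estimates.* Fix $\delta>0$. Let $J$ be the least integer with $2^J\ge K^{3/c_1}$, and put $b_i=\lceil2^{-i}n\rceil$ for $0\le i\le J$. Let $\mathcal D_i$ consist of the descendant sets at time $b_i$ of the components of $G_{b_J}$. There are at most $n$ such sets. Call a vertex of $G_{b_i}$ *bad* if its family at time $n$ has a component larger than $K^\delta$.

For a suitable constant $A'$, the following statements hold w.h.p., simultaneously for all $i\le J$ and $D\in\mathcal D_i$.

- (a) Every component of $G_n$ has at most $K$ ancestors at time $b_J$.
- (b) $|D|\le K^{A'}$.
- (c) $D$ has at most $K$ bad vertices.
- (d) If $i\ge1$, each subset of $D$ of size at most $K$ has at most $K^{1+\delta}$ descendants at time $b_{i-1}$.
- (e) Each $S\subset D$ with $|S|\le K^{1+\delta}$ satisfies $X(S)\le K^{1+\sigma+5\delta}$.

Statement (a) follows from Lemma A.3 with $m=\lceil K\rceil$, which gives failure probability at most $Cn(C/K)^{K-1}$. For (b), apply (16) with $a=1$, final time $b_J$ and $m=\lceil2K\rceil$. Then apply (4) with $y=3K$ to each vertex of $G_{b_J}$.

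For the remaining statements, condition on the history up to $b_i$, and consider only sets $D$ of size at most $K^{A'}$. By (16), a vertex is bad with probability at most $C2^J\exp(-\lfloor K^{\delta/A}\rfloor)\le K^{-A'}$. By (5), statement (c) fails for a given $D$ with probability at most $(e/K)^K$. This suffices for a union bound.

In (d) there are $\exp(O(K\log K))$ subsets in total. Apply (4) with $y=K^{1+\delta/2}$.

In (e) there are $\exp(O(K^{1+\delta}\log K))$ subsets in total. Take $m=h=\lceil K^{1+2\delta}\rceil$ and $s=\sigma$. By (4) and (15), $\|R_\sigma\|_{2m}\le Cm\log K$. Lemma A.4 therefore gives
$$\|X(S)\|_m\le m^\sigma\big(\|R_\sigma\|_m+\|R_\sigma\|_{2m}^2/m\big)\le Cm^{1+\sigma}\log^2K.$$
By Markov's inequality, each $S$ violates (e) with probability at most $e^{-m}$. A union bound proves (e).

*Step 3: Decomposing a component.* Assume (a)–(e), and let $\mathcal C$ be a component of $G_n$ larger than $K^\delta$. Its ancestors at time $b_J$ lie in one component of $G_{b_J}$. Let $D_i\in\mathcal D_i$ be the descendant sets of that component.

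Let $S_J$ be the set of ancestors of $\mathcal C$ at time $b_J$. For $i<J$, let $S_i$ be the set of descendants at time $b_i$ of the bad vertices of $D_{i+1}$. By (a), (c) and (d), each $S_i$ is a subset of $D_i$ of size at most $K^{1+\delta}$.

For $x\in\mathcal C$ and $i\le J$, let $\mathcal C_i(x)$ be the component of $x$ within the family of its ancestor at time $b_i$. Put $\mathcal C_{J+1}(x)=\mathcal C$. These sets increase with $i$, starting from $\mathcal C_0(x)=\{x\}$.

Let $i\le J$ be the largest index with $|\mathcal C_i(x)|\le K^\delta$. Some edge joins $\mathcal C_i(x)$ to the rest of $\mathcal C_{i+1}(x)$, and its endpoints have different ancestors at time $b_i$. Both ancestors belong to $S_i$. This is immediate for $i=J$. For $i<J$, it holds because the ancestor of $x$ at time $b_{i+1}$ is bad.

Thus $\mathcal C_i(x)$ has size at most $K^\delta$ and contains a vertex counted by $X(S_i)$. For fixed $i$, distinct sets $\mathcal C_i(x)$ are disjoint. By (e),
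$$|\mathcal C|\le K^\delta\sum_{i=0}^JX(S_i)\le(J+1)K^{1+\sigma+6\delta}.$$
Since $J=O(\log K)$ and $\delta$ is arbitrary, the upper bound follows.

**Lower bound in part 1.** Fix $0<\delta<1/3$ and put $\kappa=-\psi'(\sigma)>0$. Use the hub construction with
$$k=\lfloor K^{1-\delta}\rfloor,\qquad b=\lfloor nk^{-(1-2\delta)/\kappa}\rfloor,\qquad a=\lfloor b/2\rfloor.$$
The probability in (11) is $n^{-o(1)}$. Under $\mathbf P'$, the deletion probability of each unprotected vertex increases by $O(k\nu_j^2)$. This changes the products $\mu_s(b,n)$ by a factor $1+o(1)$. Summing over the final descendants of the founders, (14) gives
$$\mathbf E'\sum_xw(x)^s\asymp k^{1+(1-2\delta)\psi(s)/\kappa}.$$
At $s=\sigma$ this has order $k$. For small fixed $u>0$, we have $\psi(\sigma\pm u)=\mp\kappa u+O(u^2)$. Hence
$$\mathbf E'\sum_{w(x)<k^{-1+\delta}}w(x)^\sigma\le k^{-u(1-\delta)}\,\mathbf E'\sum_xw(x)^{\sigma-u}\le Ck^{1-\delta u+O(u^2)}=o(k),$$
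$$\mathbf E'\sum_{w(x)>k^{-1+3\delta}}w(x)^\sigma\le k^{u(1-3\delta)}\,\mathbf E'\sum_xw(x)^{\sigma+u}\le Ck^{1-\delta u+O(u^2)}=o(k).$$
The expected number of descendants with weight in $[k^{-1+\delta},k^{-1+3\delta}]$ is therefore at least $ck^{1+\sigma(1-3\delta)}$. By (12), $\mathbf E'Y$ satisfies a lower bound of the same form.

The proof of Lemma A.1 remains valid when deletion probabilities are increased. So $\mathbf E'Y^2\le K^C$, and the Paley–Zygmund inequality gives $\mathbf P'(Y\ge\mathbf E'Y/2)\ge K^{-C}$.

Thus the family of each vertex of $G_a$ has a component of size at least $cK^{(1-\delta)(1+\sigma(1-3\delta))}$ with probability $n^{-o(1)}$. There are $n^{1-o(1)}$ such vertices. By Lemma A.2, at least one succeeds w.h.p. Letting $\delta\downarrow0$ completes part 1.

**Part 2.** Let $a=\lceil n^{1-\alpha}\rceil$ with $0<\alpha<1$, and let $o\in G_a$. The vertex $o$ survives until time $n$ with probability at least $(a/n)^C$. Condition on its survival, and let $d_j$ be its expected degree within its own family.

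At a duplication, $d_j=(1+p_j\nu_j)d_{j-1}+\nu_j$. At a deletion, $d_j=(1-\nu_j+O(\nu_j^2))d_{j-1}$. Hence
$$d_n\ge c\sum_{j\in(a,2a]\cap\mathcal B}\nu_j\mu_1(j,n)\ge c(n/a)^{\psi(1)}.$$
By (4) and (14), the unconditional second moment of the family size is $O((n/a)^2)$. The conditional second moment of the degree is therefore at most $(n/a)^C$.

By the Paley–Zygmund inequality, the family contains a vertex of degree at least $cn^{\alpha\psi(1)}$ with unconditional probability at least $n^{-C\alpha}$. For large $n$, this $C$ can be chosen independently of $\alpha$ and of the schedule, because $j\nu_j$ has a deterministic limit. Choose $\alpha<1/(C+1)$, and apply Lemma A.2 to the vertices of $G_a$, whose number is of order $n^{1-\alpha}$. Part 2 follows with $\beta=\alpha\psi(1)/2$. ∎

**Proof of Proposition IV.2.** Let $N$ be the final number of vertices. By (10) or (15), $V=V_1(1,n)$ is bounded. Put $d=\lceil\log N\rceil$. A vertex of degree at least $e^2(1+V)d$ is the center of at least $(e^2(1+V))^d$ stars with $d$ leaves. By Lemma A.3(1), such a vertex exists with probability at most $(d+1)Ne^{-2d}$, which tends to zero. ∎
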